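# The shapes of information design possibility sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal V$ be the set of values of information that one public experiment can give to $n$ decision makers. It is compact and convex, with a least and a greatest element. We ask which such sets occur, and how many states they need. Every such polytope occurs, and three states suffice for a dense family of them, whatever $n$ is. A set whose other extreme points stay away from the extreme payoffs needs at most $\max\{n,3\}$ states, and this is sharp for $n\ge3$. Without that condition the converse fails: an explicit set in $\mathbb R^6$ is not a possibility set on any finite state space. For $n\ge33$, the least number of states on which $n$ values can be chosen independently is exactly $\lceil2\sqrt n\rceil$.

## 1. Introduction

Let $X$ be a finite state space and $\mu\in\Delta(X)$ a prior with full support. There are $n$ decision makers. Decision maker $i$ gets $V^i(\nu)=\sup_a E_\nu[u_i(a,x)]$ at belief $\nu$. We allow any continuous convex $V^i$ that is not affine. The *possibility set* of Zhong (2018) is
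$$\mathcal V(\mu)=\left\{\left(E_P[V^1],\dots,E_P[V^n]\right)\ \middle|\ P\in\Delta^2(X),\ E_P[\nu]=\mu\right\},$$
where $\Delta^2(X)$ is the set of distributions of beliefs. Normalize payoffs so that no information is worth $0$ and full information is worth $1$ to everyone. Zhong showed that $\mathcal V(\mu)$ is compact and convex. By Jensen's inequality it therefore belongs to
$$\mathcal K_n=\left\{K\text{ compact and convex}\ \middle|\ \{\mathbf 0,\mathbf 1\}\subset K\subset[0,1]^n\right\}.$$

Our objective is the converse. For $K\in\mathcal K_n$, we study
$$\operatorname{st}(K)=\min\left\{|X|\ \middle|\ K=\mathcal V(\mu)\text{ for some }n\text{ decision makers on }X\right\},$$
with $\min\emptyset=\infty$. For arbitrary continuous objectives the converse is immediate from a space-filling curve. Convexity is what gives it content. The designer may use any experiment, so the decision problems must make every point of $K$ feasible while keeping every other point infeasible.

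Earlier work fixes the objectives and describes the set. Zhong (2018), Le Treust and Tomala (2019) and Doval and Skreta (2018) bound the number of *signals* needed. Doval and Smolin (2024) describe the related Bayes welfare set. With two states, the possibility set is a joint range of $f$-divergences, as in Harremoës and Vajda (2011).

The closest inverse results are those of Gilboa and Lehrer (1991) and Azrieli and Lehrer (2008). They characterize the value of information of a single decision maker as a function of the information structure. We know of no earlier result on which sets occur or on $\operatorname{st}(K)$. The question is analogous to the characterization of excess demand (Debreu, 1974), with states in the role of consumers.

Section 2 rewrites the possibility set in terms of regret. Section 3 treats polytopes, curved sets, and sets that cannot occur. Section 4 gives applications to selective disclosure and to screening with information.

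## 2. Possibility set and regret

Notation: $e_x$ is a unit vector and $\mathbf 1_A$ is the indicator vector of $A$. Inequalities between vectors hold in every coordinate. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Definition 1.** A *regret function* is a continuous, concave, positively homogeneous function $U^i:\mathbb R^X_+\to\mathbb R_+$ with $U^i(e_x)=0$ for all $x$ and $U^i(\mathbf 1)=1$. An *experiment* is a finite list of *signals* $y^s\in\mathbb R^X_+$ with $\sum_sy^s=\mathbf 1$. The *regret set* of $U=(U^1,\dots,U^n)$ is
$$\mathcal R(U)=\Big\{\sum_sU(y^s)\ \Big|\ (y^s)\text{ is an experiment}\Big\}.$$

Here $y^s_x$ is the probability of signal $s$ in state $x$. We use three elementary facts about a nonnegative, concave, homogeneous function on an orthant.

- It is superadditive, hence nondecreasing.
- Whether it vanishes at $y$ depends only on the support of $y$.
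- At each strictly positive point it has a supergradient $r\ge0$. The function is at most $r\cdot y$ everywhere, with equality at that point.

**Lemma 1.** *$K\in\mathcal K_n$ is a possibility set on $(X,\mu)$ if and only if $\mathbf 1-K=\mathcal R(U)$ for some regret functions on $X$. Finite action sets correspond to piecewise linear regret functions.*

**Proof.** Given $V^i$, let $\nu_y$ be the posterior after signal $y$, and put
$$U^i(y)=\sum_x\mu_xy_xV^i(e_x)-(\mu\cdot y)V^i(\nu_y),\qquad U^i(0)=0.$$
This is a regret function, and an experiment has value $1-\sum_sU^i(y^s)$. Finite experiments generate all of $\mathcal V(\mu)$ by Theorem A in the appendix. Conversely, a regret function $U^i$ arises in this way from $V^i(\nu)=1-U^i\big((\nu_x/\mu_x)_x\big)$. Both formulas preserve piecewise linearity. ∎

So the choice of prior does not matter. A set that occurs on $X$ also occurs on every larger state space, because $U$ may ignore the new coordinates.

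**Lemma 2.** *Let $X=\{0,1,\dots,N\}$ and $R\in\mathcal K_n$. Suppose that regret functions $U$ satisfy $U(y)\in y_0R$ for all $y$. Suppose also that each extreme point of $R$ other than $\mathbf 0,\mathbf 1$ equals $U(p)$ for some $p\le\mathbf 1$. Then $\mathcal R(U)=R$.*

**Proof.** Every experiment has $\sum_sy^s_0=1$, so $\mathcal R(U)\subset R$. The experiment with signals $p$ and $(1-p_x)e_x$, $x\in X$, has regret $U(p)$. Hence the convex set $\mathcal R(U)$ contains every extreme point of $R$. ∎

**Lemma 3.** *Let $X=\{0,\dots,N\}$, $J\ge2$ and $0\le\delta<1$. Let $p^1,\dots,p^J\in[0,1]^X$ have $p^j_0=1$. Let $L_1,\dots,L_J$ be linear functions of $(y_1,\dots,y_N)$ with nonnegative coefficients, such that*
$$L_j(p^j)=\delta,\qquad L_l(p^j)\ge2\quad(l\ne j).$$
*Then for all $k^1,\dots,k^J\in[\delta,1]^n$, the set $R=\operatorname{conv}\{\mathbf 0,\mathbf 1,k^1,\dots,k^J\}$ is the regret set of piecewise linear regret functions on $X$.*

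**Proof.** Put $\kappa^j_i=(k^j_i-\delta)/(1-\delta)\in[0,1]$ and
$$W=\min\Big\{y_0,\ \min_{j<l}\frac{L_j+L_l}2,\ \min_j\frac{L_j}\delta\Big\},\qquad U^i=\min\Big\{W,\ \min_j\big[(1-\kappa^j_i)L_j+\kappa^j_iW\big]\Big\}.$$
The last term of $W$ is omitted if $\delta=0$. Each $U^i$ is nonnegative, concave, homogeneous and piecewise linear. It vanishes at every $e_x$ because $W$ does. Since $L_j(\mathbf 1)\ge2$, we have $U^i(\mathbf 1)=1$.

At any $y$, at most one index $j$ has $L_j<W$. If there is none, then $U=W\mathbf 1$. Otherwise
$$U=W\mathbf 1-\frac{W-L_j}{1-\delta}(\mathbf 1-k^j),$$
and the fraction lies in $[0,W]$ because $L_j\ge\delta W$. In both cases $U(y)\in W(y)R\subset y_0R$. At $p^j$ we have $W=1$ and $L_j=\delta$, so $U(p^j)=k^j$. Lemma 2 applies. ∎

## 3. Main theorems

### 3.1 Finite decision problems

**Theorem 1.** *A set in $\mathcal K_n$ is the possibility set of decision makers with finitely many actions if and only if it is a polytope. Let $K=\operatorname{conv}\{\mathbf 0,\mathbf 1,v^1,\dots,v^J\}\in\mathcal K_n$, with $J\ge2$.*

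1. *If $\binom N{\lfloor N/2\rfloor}\ge J$, then $N+1$ states suffice.*
2. *If every $v^j$ lies in $[0,1)^n$, then three states suffice.*

**Proof.** With finitely many actions, $\Delta(X)$ splits into finitely many polytopes on which all $V^i$ are affine. The convex hull of the graph of $(V^1,\dots,V^n)$ is then a polytope, and $\mathcal V(\mu)$ is its section at $\mu$.

For the converse, apply Lemma 3 to $k^j=\mathbf 1-v^j$.

For part 1, take distinct sets $A_j\subset\{1,\dots,N\}$ of size $\lfloor N/2\rfloor$. Use $\delta=0$, $p^j=\mathbf 1_{\{0\}\cup A_j}$ and $L_j=2\sum_{x\notin\{0\}\cup A_j}y_x$.

For part 2, take $\delta\in(0,1)$ below all coordinates of all $k^j$, and put $\theta=\delta/4$. Use
$$p^j=(1,\theta^j,\theta^{J-j}),\qquad L_j=\frac\delta2\left(\theta^{-j}y_1+\theta^{j-J}y_2\right).$$
Then $L_l(p^j)=\frac\delta2(\theta^{j-l}+\theta^{l-j})$. This equals $\delta$ if $l=j$ and is at least $2$ otherwise. ∎

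**Corollary 1.1.** *For every $n$, the possibility sets on three states are dense in $\mathcal K_n$ in the Hausdorff metric. For $n\ge3$, those on two states are not dense.*

**Proof.** The polytopes in part 2 are dense.

Now let $X=\{0,1\}$. The concave function $s\mapsto U^i(s,1)$ vanishes at $0$ and is $o(s)$ at infinity. Integrating its second derivative gives
$$U^i(y)=\int_{(0,\infty)}\frac{\min\{y_0,ty_1\}}{\min\{1,t\}}\,\rho_i(dt)$$
for a probability measure $\rho_i$. An experiment thus has regret $\int r\,d\rho_i$, where
$$r(t)=\frac{\sum_s\min\{y^s_0,ty^s_1\}}{\min\{1,t\}}\in[0,1].$$
The function $r$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. So $\{r<1/2\}$ is empty or is an interval containing $1$.

Suppose that, for $j=1,2,3$, experiment $j$ gives regret at most $\varepsilon$ to decision maker $j$ and at least $1-\varepsilon$ to the other two. By Markov's inequality, the corresponding intervals satisfy $\rho_j(I_j)\ge1-2\varepsilon$, and $\rho_i(I_j)\le2\varepsilon$ for $i\ne j$. One of the three intervals lies in the union of the other two. Hence $1-2\varepsilon\le4\varepsilon$, so $\varepsilon\ge1/6$. The cube $[0,1]^n$ therefore cannot be approximated. ∎

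### 3.2 Curved sets

Call $K$ *interior* if $K=\operatorname{conv}(\{\mathbf 0,\mathbf 1\}\cup C)$ for a compact $C\subset(0,1)^n$. No smoothness is assumed.

**Theorem 2.** *Every interior $K\in\mathcal K_n$ has $\operatorname{st}(K)\le\max\{\dim K,3\}$. The functions $V^i$ can be taken Lipschitz.*

The proof covers the extreme points by concave, increasing charts. It places the charts side by side, and then restores concavity by a logarithmic change of variables.

**Proof.** Write $R=\mathbf 1-K=\operatorname{conv}(\{\mathbf 0,\mathbf 1\}\cup C)$ with $C\subset(0,1)^n$ compact. By Theorem 1 we may assume $\dim R\ge2$. Interior and boundary points are taken relative to the linear span $E$ of $R$. Put $N=\max\{\dim R,3\}-1\ge2$.

*Step 1: charts.* Fix $k\in C\cap\partial R$. Choose interior points $c^-<k<c^+$ of $R$, near $\mathbf 0$ and $\mathbf 1$ respectively. The vectors $a=k-c^-$ and $w=c^+-k$ are strictly positive. They are linearly independent, since otherwise $k$ would lie between two interior points. Choose a linear map $B:\mathbb R^{N-1}\to E$ with $E=\mathbb Ra\oplus\mathbb Rw\oplus\operatorname{im}B$.

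For small $z\in\mathbb Rw\oplus\operatorname{im}B$, define
$$\phi(z)=\max\{t\mid k+z+ta\in R\},\qquad G(z)=k+z+\phi(z)a.$$
The point $k+z-a=c^-+z$ is interior, so $k+z+ta$ is interior for $-1\le t<\phi(z)$. Hence $\phi(0)=0$, and $G$ maps every neighborhood of $0$ onto a set containing a neighborhood of $k$ in $\partial R$.

The function $\phi$ is concave, hence Lipschitz near $0$. For small $z$, the point $G(z)+w$ is near $c^+$ and so lies in $R$. By convexity of $R$, the function $\phi$ is therefore nondecreasing in direction $w$ near $0$.

For small $\rho>0$, put
$$\Gamma(\sigma,u)=G\left(\rho(\sigma-\tfrac12)w+\rho Bu\right),\qquad(\sigma,u)\in[0,1]\times[-2,2]^{N-1}.$$
This map takes values in $R\cap(0,1)^n$. Its coordinates are concave and Lipschitz, and they increase in $\sigma$ at rate at least $\rho\min_iw_i$. The image of $[\frac13,\frac23]\times[-1,1]^{N-1}$ contains a neighborhood of $k$ in $\partial R$. By compactness, finitely many such images, from charts $\Gamma_1,\dots,\Gamma_J$, cover $C\cap\partial R$.

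*Step 2: gluing.* Since $N\ge2$, we can translate the charts in $u$ to make their domains disjoint. Choose $\delta\in(0,\frac13)$ so that all charts take values in $[\delta,1-\delta]^n$. Choose smooth $[0,1]$-valued cutoffs as follows.

- $\beta(\sigma)$ has compact support in $(0,1)$, equals $1$ on $[\delta,1-\delta]$, and is monotone on each side of that interval.
- $\chi_j(u)$ has compact support in the interior of the $j$th translate of $[-2,2]^{N-1}$, and equals $1$ on the corresponding translate of $[-1,1]^{N-1}$.

Put $\zeta_j=\beta\chi_j$ and
$$F(\sigma,u)=\sigma\mathbf 1+\sum_j\zeta_j(\sigma,u)\left(\Gamma_j(\sigma,u)-\sigma\mathbf 1\right),\qquad\sigma>0,\ u\in\mathbb R^{N-1}.$$
Let $S$ be the union of the supports of the $\zeta_j$. It is compact, $C\cap\partial R\subset F(S)\subset R$, and $F=\sigma\mathbf 1$ off $S$.

Fix $i$ and a point in the support of $\zeta_j$. In the formula for $F^i$, replace $\Gamma^i_j$ by a supporting affine function at that point, and call its slope in $\sigma$ $g$. The result is a smooth function $q$ that majorizes $F^i$ nearby and equals it at the point. There,
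$$\partial_\sigma q=(1-\zeta_j)+\zeta_jg+\beta'\chi_j(\Gamma^i_j-\sigma)\ge c>0,$$
because $\beta'(\Gamma^i_j-\sigma)\ge0$. The first and second derivatives of $q$ at the point are bounded by some $M$. The constants $c$ and $M$ do not depend on $i$ or on the point.

*Step 3: concavity.* Change variables by
$$\sigma=e^{t_1+\dots+t_N},\qquad u=\eta(t_2,\dots,t_N).$$
On $S$, $\sigma$ is bounded away from $0$. So for small $\eta>0$ there are constants $c',M'>0$ such that every majorant from Step 2 satisfies
$$\partial_{t_l}q\ge c'\ \text{ for all }l,\qquad\nabla^2_tq\preceq M'I$$
at its touching point. Fix such an $\eta$. Choose $\tau\ge0$ with $t_l\le\tau$ on $S$ for all $l$, and choose $0<\varepsilon<\min\{c'/M',1/N\}$. Substitute
$$t_l=\tau+\varepsilon\log\ell_l,\qquad\ell\in(0,\infty)^N.$$
Write $\psi(\ell)$ for $F$ in these variables. The set $S$ becomes a compact subset $S'$ of $(0,1]^N$.

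At a point of $S'$, the Hessian of $q$ in $\ell$ is
$$\operatorname{diag}(\ell)^{-1}\left(\varepsilon^2\nabla^2_tq-\varepsilon\operatorname{diag}(\nabla_tq)\right)\operatorname{diag}(\ell)^{-1},$$
which is negative definite. Off $S'$, $\psi^i$ agrees locally with the concave function $\sigma=e^{N\tau}\prod_l\ell_l^\varepsilon$. So at every point, $\psi^i$ is touched from above by an affine function on a neighborhood.

A continuous function with this property is concave. Otherwise, on some segment its difference from the chord would have a negative minimum. At the leftmost minimizer the affine majorant of this difference would be constant, so the difference would be locally constant, a contradiction.

*Step 4: regret functions.* Choose $\Lambda\ge1$ with $\Lambda\ell_l\ge1$ on $S'$ for all $l$. For strictly positive $y\in\mathbb R^{N+1}$, put
$$U^i(y)=\min\left\{y_0\,\psi^i(y_1/y_0,\dots,y_N/y_0),\ y_0,\ \Lambda y_1,\dots,\Lambda y_N\right\}.$$
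This is nonnegative, concave and homogeneous, and it extends continuously by $0$ to the boundary. At $\ell=\mathbf 1$ we have $\sigma\ge1$, so $U^i(\mathbf 1)=1$.

If $\ell\in S'$, then $U(1,\ell)=\psi(\ell)\in R$. Otherwise $U(1,\ell)$ lies on the segment from $\mathbf 0$ to $\mathbf 1$. Since $\psi(S')\supset C\cap\partial R$, Lemma 2 gives $\mathcal R(U)=R$.

Finally, $N\varepsilon<1$ implies that $\{\ell\mid\sigma<\min\{1,\Lambda\ell_1,\dots,\Lambda\ell_N\}\}$ has compact closure in $(0,\infty)^N$. So $U^i=\min\{y_0,\Lambda y_1,\dots,\Lambda y_N\}$ near the boundary of the simplex, and $V^i$ is Lipschitz. ∎

**Theorem 3.** *For every $n\ge3$ there is an interior $K\in\mathcal K_n$ with $\operatorname{st}(K)=n$.*

The proof combines metric entropy with Baire category, as in the Vitushkin–Kolmogorov argument on superpositions (see Kolmogorov and Tikhomirov, 1959). A direct entropy count cannot work, because three states already give a dense family.

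**Proof.** By Theorem 2 it suffices to exclude $|X|=d:=n-1$.

*Step 1: candidate sets.* Let $\Sigma$ be a closed spherical cap, of positive radius, of points $z=\frac12\mathbf 1+\frac14\xi$ with $|\xi|=1$ and $|\xi\cdot\mathbf 1|\le\frac14$. Let $\mathcal H$ be the complete metric space of nonempty compact subsets of $\Sigma$, with the Hausdorff metric. For $C\in\mathcal H$, put $R_C=\operatorname{conv}(\{\mathbf 0,\mathbf 1\}\cup C)$.

For $z,z'\in\Sigma$ we have $\xi\cdot(z-z')=2|z-z'|^2$. Also $\xi\cdot z\ge\frac18$ and $\xi\cdot(z-\mathbf 1)\ge\frac18$. So every point of $C$ is extreme in $R_C$, and
$$\operatorname{dist}(z,R_C)\ge\min\left\{\tfrac18,\ 2\operatorname{dist}(z,C)^2\right\}\qquad(z\in\Sigma).\tag{1}$$

*Step 2: entropy.* For an integer $L\ge2$, consider experiments with at most $d$ signals, all of whose entries lie in $\{0\}\cup[1/L,1]$. Let $E_L(U)$ be the compact set of their regret vectors. By Theorem A, every extreme point of $\mathcal R(U)$ lies in some $E_L(U)$.

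Fix a support $A\subset X$ and normalize one of its coordinates to $1$. Then $U^i$ becomes a concave function of at most $d-1$ variables, with values in $[0,2L]$ on $[0,2L]^{|A|-1}$. So it is Lipschitz on $[1/L,L]^{|A|-1}$, with a constant independent of $U$.

Apply Theorem B for each $i$ and $A$. It follows that, for small $\varepsilon$, a family of sets $E_L(U)$ at pairwise Hausdorff distance at least $\varepsilon$ has at most
$$\exp\left(c_L\,\varepsilon^{-(n-2)/2}\right)\tag{2}$$
members, where $c_L$ depends only on $L$ and $n$.

*Step 3: category.* For an open ball $O\subset\mathbb R^n$ with rational center and radius, let
$$\mathcal N(L,O)=\left\{C\in\mathcal H\ \middle|\ \emptyset\ne C\cap O\subset E_L(U)\subset R_C\text{ for some }U\right\}.$$
If $R_C$ is a regret set on $X$, then Baire's theorem applied in $C$ puts $C$ in some $\mathcal N(L,O)$. It remains to show that each $\mathcal N(L,O)$ is nowhere dense. Baire's theorem in $\mathcal H$ then gives a $C$ outside all of them, and we take $K=\mathbf 1-R_C$.

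Suppose that the closure of $\mathcal N(L,O)$ contains a nonempty open set $\mathcal G$. Then $\mathcal G$ contains a finite set $C_0$ with a point $z_0\in O$. Choose a small neighborhood $O'\subset O$ of $z_0$ in $\Sigma$, at positive distance from $C_0\setminus\{z_0\}$. We may assume that
$$C_T:=(C_0\setminus\{z_0\})\cup T\in\mathcal G$$
for every nonempty finite $T\subset O'$.

For small $r$, the set $O'$ contains an $r$-separated set $Z$ with $|Z|\ge cr^{-(n-1)}$, where $c>0$ is independent of $r$. For nonempty $T\subset Z$, the set $C_T$ is a limit of members of $\mathcal N(L,O)$. So there is a set $E^T$ of the form $E_L(U)$ such that $T$ lies within $r^2/2$ of $E^T$, and $E^T$ lies within $r^2/2$ of $R_{C_T}$.

If $z\in T\setminus T'$ and $r$ is small, (1) gives $\operatorname{dist}(z,R_{C_{T'}})\ge2r^2$. So the sets $E^T$ are at pairwise distance at least $r^2$. By (2),
$$2^{|Z|}-1\le\exp\left(c_Lr^{-(n-2)}\right),$$
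which fails as $r\to0$. ∎

### 3.3 Sets that cannot occur

With two decision makers, no interiority condition is needed.

**Proposition 1.** *Every $K\in\mathcal K_2$ has $\operatorname{st}(K)\le3$.*

**Proof.** Let $R=\mathbf 1-K$. For $\ell\in\mathbb R^2_+$, put $\Psi^i(\ell)=\max\{k_i\mid k\in R,\ k\le\ell\}$. This function is concave, nondecreasing and upper semicontinuous. It is also lower semicontinuous, by monotonicity and the bound $\Psi^i(\lambda\ell)\ge\lambda\Psi^i(\ell)$ for $\lambda\in(0,1)$.

In the unit square, $k\vee k'$ lies in $\operatorname{conv}\{k,k',\mathbf 1\}$. So $\Psi$ takes values in $R$, and it is the identity on $R$. Apply Lemma 2 to $U(y)=y_0\Psi(y_1/y_0,y_2/y_0)$, extended by $0$ at $y_0=0$. ∎

This fails with six decision makers. For $s>0$, let $\gamma(s)=(s^{-2},s^{-1},1,s,s^2)$, with coordinates indexed by $-2,\dots,2$. Let $b(s)$ be $\gamma(s)$ divided by the sum of its coordinates. For $S\subset(0,\infty)$, define
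$$D_S=\overline{\operatorname{conv}}\left(\{\mathbf 0\}\cup b(S)\right),\qquad R_S=\operatorname{conv}\left(\{\mathbf 1\}\cup(D_S\times\{0\})\right),\qquad K_S=\mathbf 1-R_S\in\mathcal K_6.$$

**Theorem 4.** *Suppose that $S$ contains $s_1<\dots<s_J$ with $s_{j+1}\ge4Js_j$. If $K_S$ is a possibility set on $d$ states, then $d\,2^{d-1}\ge J$. In particular, $K_{(0,\infty)}$ is not a possibility set on any finite state space.*

The proof uses the fact that any two points of this moment curve span an edge. Fawzi (2019), Averkov (2019) and Saunderson (2020) use the same property to rule out conic lifts. Here the maps are arbitrary concave functions, and Theorem 2 shows that the property alone is no obstruction. It becomes one when the sixth decision maker has zero regret.

**Proof.** Let $\mathcal R(U)=R_S$ and $M=d\,2^{d-1}$. Suppose that $J>M$.

*Step 1: a concave map on an orthant.* Let $\mathcal A$ be the family of nonempty $A\subset X$ with $U^6(\mathbf 1_A)=0$. The orthant $\prod_{A\in\mathcal A}\mathbb R^A_+$ has dimension at most $M$. On it, define
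$$\Phi(a)=\sum_{A\in\mathcal A}(U^1,\dots,U^5)(a_A).$$
The coordinates of $\Phi$ are concave, homogeneous and nondecreasing. If $\sum_Aa_A\le\mathbf 1$, we can complete $(a_A)$ to an experiment with signals that reveal the state. So $\Phi(a)\in D_S$. By homogeneity, every value of $\Phi$ lies in the cone generated by $D_S$.

Take an experiment with regret $(b(s_j),0)$, and merge the signals that have the same support. This gives a point $\hat a^j$ with $\sum_A\hat a^j_A=\mathbf 1$ and $\Phi(\hat a^j)\ge b(s_j)$. For convex weights $\lambda_j$,
$$\Phi\Big(\sum_j\lambda_j\hat a^j\Big)\ge\sum_j\lambda_jb(s_j).$$
The coordinates on the right sum to $1$, and those on the left sum to at most $1$. So equality holds. Rescaling the $\hat a^j$ gives points $a^j$ with
$$\Phi\Big(\sum_j\lambda_ja^j\Big)=\sum_j\lambda_j\gamma(s_j)\qquad\text{for all }\lambda\ge0.\tag{3}$$

*Step 2: two of these points overlap.* Restrict to the coordinates in which $\bar a=\sum_ja^j$ is positive. Let $r\ge0$ be a supergradient at $\bar a$ of the middle coordinate $\Phi_0$. By (3), $r\cdot a^j\ge1$ for every $j$, and $r\cdot\bar a=J$. Hence $r\cdot a^j=1$.

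Each $j$ thus has a coordinate $m$ with $r_ma^j_m\ge1/M$. Since $J>M$, two indices $j<l$ share such a coordinate. Put $z=\Phi(a^j\vee a^l)$. Then
$$z_0\le r\cdot(a^j\vee a^l)=2-r\cdot(a^j\wedge a^l)\le2-1/M.\tag{4}$$

*Step 3: contradiction.* Write $s=s_j$, $t=s_l$ and $\theta=s/t\le1/(4J)$. Monotonicity and (3) give
$$\gamma(s)\vee\gamma(t)\le z\le\gamma(s)+\gamma(t).$$
So $h=\gamma(s)+\gamma(t)-z$ satisfies $0\le h\le\gamma(s)\wedge\gamma(t)$. In particular, $h_{-1}\le1/t$ and $h_1\le s$.

Define $\pi\in\mathbb R^5$ by the identity
$$\pi\cdot\gamma(v)=\left(1+\theta-\frac sv-\frac vt\right)^2.$$
Then $\pi$ is nonnegative on $D_S$ and vanishes at $\gamma(s)$ and $\gamma(t)$. Hence $\pi\cdot h\le0$. Dropping nonnegative terms, we get
$$(1+\theta)^2h_0\le2(1+\theta)\left(sh_{-1}+h_1/t\right)\le4\theta(1+\theta).$$
So $h_0\le4\theta\le1/J<1/M$, which contradicts (4). ∎

**Corollary 4.1.** *Fix $n\ge6$. Some $K\in\mathcal K_n$ has $\operatorname{st}(K)=\infty$. Over polytopes in $\mathcal K_n$ with at most $J$ vertices, the largest value of $\operatorname{st}(K)$ is $(1+o(1))\log_2J$.*

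**Proof.** Repeat a coordinate to pass from $6$ to $n$. The first claim and the lower bound follow from Theorem 4, the latter with $|S|=J-2$. The upper bound is part 1 of Theorem 1. ∎

## 4. Applications

### 4.1 Selective disclosure

Consider a designer who can only speak publicly. For every group of decision makers, she wants an experiment that is as good as full information for the group and worthless to everyone else. By convexity, this means $\mathcal V(\mu)=[0,1]^n$. Giving each decision maker an independent bit to guess achieves it with $2^n$ states. Far fewer are needed.

**Proposition 2.** *If $n\le d^2/4$, then $[0,1]^n$ is a possibility set on $d$ states, with two actions per decision maker. Conversely, if it is a possibility set on $d$ states, then $n<d^2/4+2$, and $n\le d^2/4$ when $d\ge12$. In particular,*
$$\operatorname{st}([0,1]^n)=\lceil2\sqrt n\,\rceil\qquad\text{for all }n\ge33.$$

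**Proof.** *Construction.* Split $X$ into sets $X_1,X_2$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Label the decision makers by distinct pairs $(x,x')\in X_1\times X_2$, and put
$$U^{(x,x')}(y)=\min\{y_x,\ |X_1|\,y_{x'}\}.$$
Given a set $T$ of decision makers, use the signals
$$y^x=e_x+\frac1{|X_1|}\sum_{x':\,(x,x')\in T}e_{x'}\qquad(x\in X_1),$$
completed by signals that reveal the state. The regret vector is $\mathbf 1_T$.

*A counting inequality.* Now let $\mathcal R(U)=[0,1]^n$ for arbitrary $U$. For each $i$, take a supergradient $r^i$ of $U^i$ at $\mathbf 1$ and a state $x(i)$ with $r^i_{x(i)}>0$. Let $n_x$ be the number of $i$ with $x(i)=x$.

For $T\subset\{1,\dots,n\}$, take an experiment with regret $\mathbf 1_T$. Let $y$ be one of its signals, with support $A$. If $i\notin T$, then $U^i(y)=0$. If $i\in T$, then $U^i(y)=r^i\cdot y$, because the inequalities $U^i(y^s)\le r^i\cdot y^s$ sum to an equality. Therefore
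$$\text{for every }i\text{ with }x(i)\in A:\qquad i\in T\iff U^i(\mathbf 1_A)>0.\tag{5}$$

For fixed $A$, a fraction $\prod_{x\in A}2^{-n_x}$ of all sets $T$ satisfies (5). Fix a state $x$ at which $m=n_x\ge1$ is largest. Some signal is sent in state $x$, so every $T$ satisfies (5) for some $A\ni x$. Summing over these $A$ gives
$$1\le2^{-m}\prod_{x'\ne x}\left(1+2^{-n_{x'}}\right).\tag{6}$$

*Solving the inequality.* The function $g(t)=\log_2(1+2^{-t})$ is convex, with $g(0)=1$. Take logarithms in (6) and bound $g$ by its chord on $[0,m]$. This gives
$$m\le d-1-(1-g(m))\frac{n-m}m.$$
With $\eta_m=mg(m)/(1-g(m))$ and $\lambda=d/2-m$, it rearranges to
$$n-\frac{d^2}4\le-\lambda^2+\eta_m(m-1+2\lambda)\le\eta_m(m-1)+\eta_m^2.\tag{7}$$

For $m\ge6$ we have $\eta_m\le1.48\,m2^{-m}$, so the right side of (7) is below $3/4$. For $m=1,\dots,5$, the number $\eta_m$ is at most $1.41,\ 0.95,\ 0.62,\ 0.39,\ 0.24$ respectively, so the right side is below $2$. This proves $n<d^2/4+2$.

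If $d\ge12$ and $m\le5$, then $\lambda\ge6-m\ge\eta_m$. The middle expression in (7) is then at most $-(6-m)^2+\eta_m(11-m)\le0.44$. Thus $n<d^2/4+3/4$ whenever $d\ge12$. The fractional part of $d^2/4$ is $0$ or $1/4$, so $n\le d^2/4$.

Finally, $n\ge33$ and $n<d^2/4+2$ force $d\ge12$. ∎

### 4.2 Screening with information

Consider a seller of lotteries over finitely many outcomes. The buyer has quasilinear utility and one of $n$ types, and type $i$ values outcome $o$ at $w_i(o)\ge0$. One outcome is worth $0$ to every type. Another outcome $\bar o$ is strictly best for every type. A multiproduct monopolist facing positive additive values is an example.

Compare her with a seller of experiments, in the spirit of Bergemann, Bonatti and Smolin (2018), whose buyer privately knows his decision problem.

**Proposition 3.** *There are $n$ finite decision problems on three states such that selling experiments and selling lotteries have the same implementable profiles of payments and buyer utilities.*

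**Proof.** Apply part 2 of Theorem 1 to the vectors $(w_i(o)/w_i(\bar o))_i$ with $o\ne\bar o$, repeating a vector if necessary. Then multiply the payoffs of type $i$ by $w_i(\bar o)$. Experiments and lotteries now generate the same set of vectors of willingness to pay. The incentive and participation constraints depend on an allocation only through this vector. ∎

Bergemann, Cai, Velegkas and Zhao (2022) adapt a particular multiproduct example to a model with three states and three actions, in which types are priors. Proposition 3 allows larger, type-dependent decision problems. In return, it transfers every problem of the above form exactly.

## 5. Conclusion

Compactness, convexity and the existence of a least and a greatest element describe possibility sets up to closure, already on three states. Exact realization costs more. It takes $\lceil2\sqrt n\rceil$ states for large cubes, $n$ states for the worst interior sets, and about $\log_2J$ states for the worst polytopes with $J$ vertices. For some sets, no finite number is enough.

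We have not determined whether every set in $\mathcal K_n$ occurs when $n=3,4,5$, or whether the formula for the cube holds for all $n\le32$. For $n\ge3$, a full description of the curved, non-interior sets that occur is also open.

## Appendix. Theorems used in the proofs

Theorem A is contained in Lemma 1 of Zhong (2018). Theorem B is due to Bronshtein (1976).

**Theorem A.** *Let $X$ be finite and let $V^1,\dots,V^n$ be continuous on $\Delta(X)$. Then $\mathcal V(\mu)$ is compact and convex. Each of its points is generated by some $P$ with finite support, and each extreme point by some $P$ with at most $|X|$ support points.*

**Theorem B.** *Fix a cube $Q\subset\mathbb R^m$ and $M>0$. Consider the convex functions on $Q$ that are bounded in absolute value by $M$ and are $M$-Lipschitz. There is a constant $c$ such that, for all small $\varepsilon>0$, this class is covered by at most $\exp(c\,\varepsilon^{-m/2})$ balls of radius $\varepsilon$ in the supremum norm.*
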